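\documentclass[fleqn,10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stationarity, Oscillation and Universality of Degree
Distributions in Mixed Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a mixed attachment network, each new edge is placed by one of several
mechanisms, drawn at random with fixed weights. We consider finite mixtures
of mechanisms that select a node in proportion to a positive nondecreasing
function $f$ of its degree $k$. If each $f$ is affine, has $f(k)/k$
nonincreasing, or has $\sum_k1/f(k)<\infty$, then the degree distribution
converges almost surely to a deterministic limit. This covers all mixtures of
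nonnegative powers of the degree. The exponent one is sharp. For every
$\gamma>1$ there is a bounded mechanism with $f(k)/k^\gamma$ nonincreasing
whose mixture with linear preferential attachment almost surely has no
limiting degree distribution. Mixtures of such mechanisms can even approximate
arbitrary dynamics. Given $\varepsilon>0$ and a Lipschitz vector field
pointing into a cube, there is a mixture for which, with positive probability,
finitely many rescaled tail frequencies follow an $\varepsilon$-approximate
orbit forever, in logarithmic time. Finally, for linearly independent
mechanisms with bounded increments and convergent $f(k)/k$, maximum likelihood
applied to the growth history estimates the weights consistently and obeys
Wilks' theorem, whether or not the degree distribution converges.
\end{abstract}

\noindent{\it Keywords\/}: Mixed attachment, Degree distribution, Stochastic
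approximation, Maximum likelihood.

\section{Introduction}

Models of growing networks relate the rule by which new nodes choose their
neighbors to the structure that results. For a single rule based on degree,
this relation is well understood. Linear preferential attachment produces a
power law~\cite{BA}. Sublinear powers of the degree produce stretched
exponentials, and superlinear powers produce a dominant hub~\cite{KRL,OS}. For
trees whose attachment function satisfies a Malthusian condition, the degree
distribution converges to a deterministic limit~\cite{RTV}.

Empirical networks are seldom attributed to one rule. A common practice is to
posit several mechanisms, to let a randomly chosen one place each edge, and to
fit their weights by maximum likelihood~\cite{WZZ,ZXZZ,CPR,OBU,AMC}. Medina,
Finke and Rocha~\cite{MFR} analyze the mixture of random and linear
preferential attachment. They address two questions on which this practice
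depends. Does the degree distribution become stationary? Does the estimate of
the weights converge?

Their mixture is special because both normalizing sums are deterministic, so
that it is asymptotically a single affine rule. A nonlinear mechanism has its
own random normalizing sum. The mixture is then no longer described by a fixed
attachment function, and the branching process embedding of~\cite{RTV} does not
apply. We know of no earlier general answer to either question in this
setting.

This paper makes four contributions, all for finite mixtures of positive
nondecreasing functions of the degree. Say that $f$ has order $\gamma$ if
$f(k)/k^\gamma$ is nonincreasing. First, the degree distribution has a
deterministic limit whenever each mechanism has order $1$, is affine, or
satisfies $\sum1/f<\infty$ (Theorem~\ref{thm:stat}). Second, for every
$\gamma>1$, a suitable bounded mechanism of order $\gamma$ mixed with linear
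preferential attachment prevents convergence almost surely
(Theorem~\ref{thm:osc}). Third, mixtures of bounded mechanisms of order
$\gamma$ are universal: with positive probability, rescaled tail frequencies of
a suitable mixture follow any prescribed Lipschitz flow pointing into a cube, up
to any prescribed error in position and velocity (Theorem~\ref{thm:univ}).
Fourth, the second question has a positive answer even when the first does
not. For linearly independent mechanisms with bounded increments and
convergent $f(k)/k$, the estimate computed from the growth history converges,
and likelihood ratio confidence regions are asymptotically valid
(Theorem~\ref{thm:mle}).

Random limits and oscillations are known for the proportions of node
\emph{types} in preferential attachment graphs~\cite{AMR,HJ}. The networks
studied here have no types, fitnesses or delays, and their rule does not change
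with time. We use the differential equation method of stochastic
approximation~\cite{Ben}; related methods are applied to sublinear attachment
in~\cite{CSV,BBC}. The instability behind Theorem~\ref{thm:osc} is the
classical one of delayed negative feedback~\cite{MG}.
Theorem~\ref{thm:univ} is in the spirit of Smale's theorem on competing
species~\cite{Sma}, and the idea of obtaining universality from a feedback loop
around a fixed system appears in~\cite{MJS}.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:stat},
\ref{sec:osc} and~\ref{sec:univ} treat stationarity, oscillation and
universality. Section~\ref{sec:mle} studies estimation, and
Section~\ref{sec:end} lists open questions.

\section{The Network Model}\label{sec:model}

Fix an integer $m\ge1$ and write $\Delta f(k)=f(k+1)-f(k)$.

\begin{definition}
A \emph{mechanism} is a nondecreasing function
$f:\{m,m+1,\dots\}\to(0,\infty)$. It
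\begin{itemize}
\item has \emph{order $\gamma$} if $f(k)/k^\gamma$ is nonincreasing;
\item is \emph{at most linear} if it has order $1$ or is affine;
\item is \emph{regular} if $\Delta f$ is bounded and $f(k)/k$ converges;
\item is \emph{explosive} if $\sum_k1/f(k)<\infty$.
\end{itemize}
A \emph{mixture} is a finite list of mechanisms $f_j$ with weights
$\alpha_j>0$ of sum $1$.
\end{definition}

Bounded mechanisms and at most linear mechanisms are regular. Mechanisms of
order $\gamma\ge1$ are closed under sums, maxima and minima, and they satisfy
$\Delta f(k)\le(2^\gamma-1)f(k)/k$.

\begin{definition}
Start from a \emph{seed}, a finite multigraph with all degrees at least $m$.
Let $G_t$ be the network when it has $t$ nodes, and $k_t(v)$ the degree of $v$.
\begin{enumerate}
\item Growth: $G_{t+1}$ is obtained by adding a node with $m$ edges to $G_t$.
\item Attachment: given $G_t$, the $m$ targets are independent, and each equals
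$v$ with probability
\[
\sum_j\alpha_j\frac{f_j(k_t(v))}{\sum_uf_j(k_t(u))}.
\]
\end{enumerate}
\end{definition}

Targets are drawn independently, as in the likelihood of~\cite{MFR}, so
multiple edges may occur. The model of~\cite{MFR} also gives each new node
$\hat m$ incoming response edges. These only shift the in-degree to
$k-m+\hat m$. For $\hat m\ge1$ its two mechanisms are therefore the affine
functions $1$ and $k-m+\hat m$.

Let $P_t(k)$ be the proportion of nodes of degree $k$, and $U_t(k)$ the
proportion of degree greater than $k$. The mean degree is $2m+O(1/t)$. Put
\[
S_j(t)=\sum_kf_j(k)P_t(k),\qquad
\Lambda_t(k)=\sum_j\frac{m\alpha_jf_j(k)}{S_j(t)}.
\]
Since $S_j(t)\ge f_j(m)$, the rate $\Lambda_t(k)$ is bounded for each fixed
$k$. Time indices that are not integers are rounded down.

\begin{lemma}\label{lem:sa}
For each $k$ there are martingale differences $|\xi_{t+1}(k)|\le m$ such that
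\begin{equation}\label{eq:sa}
U_{t+1}(k)-U_t(k)=\frac{-U_t(k)+\Lambda_t(k)P_t(k)+\xi_{t+1}(k)+O(1/t)}{t+1}.
\end{equation}
The error
\[
R_k(t)=\sup_{\tau\ge\log t}\Big|U_{e^\tau}(k)-U_t(k)-\int_{\log t}^\tau
\big(\Lambda_{e^\sigma}(k)P_{e^\sigma}(k)-U_{e^\sigma}(k)\big)\,d\sigma\Big|
\]
tends to $0$ almost surely, and $\E[R_k(t)^2\mid G_t]=O(1/t)$. The implied
constants depend only on $k$ and the mixture.
\end{lemma}

\begin{proof}
The increment of $tU_t(k)$ lies in $[0,m]$. It equals the number of new edges
whose target has degree $k$, unless two edges hit the same node of degree at
most $k$. That number has conditional mean $\Lambda_t(k)P_t(k)$, and the
exception has conditional probability $O(1/t)$. This gives~\eqref{eq:sa}. Hence
$R_k(t)\le\sup_{t'}|\sum_{t<s\le t'}\xi_s(k)/s|+O(1/t)$. Martingale
convergence and Doob's inequality finish the proof.\qed
\end{proof}

\begin{lemma}\label{lem:lin}
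Let each $\Lambda_k:\real\to[0,\infty)$, $k\ge m$, be bounded and measurable.
The system
\begin{equation}\label{eq:lin}
\dot x_k=-x_k+\Lambda_k(x_{k-1}-x_k),\qquad x_{m-1}=1,
\end{equation}
has exactly one solution whose coordinates are bounded on $\real$. Its value
$x_k(\tau)$ is the probability that a birth process with rates
$\Lambda_i(\cdot)$, started from $m$ at an independent $\mathrm{Exp}(1)$ time
before $\tau$, exceeds $k$ at time $\tau$. In particular, $x$ is nondecreasing
in the rates. For constant rates, $x_k=\prod_{i=m}^k\Lambda_i/(1+\Lambda_i)$.
\end{lemma}

\begin{proof}
The stated probabilities solve~\eqref{eq:lin} by the forward equation.
Uniqueness follows by induction on $k$, because $x_k$ has coefficient at most
$-1$ in its own equation. Monotonicity follows by coupling birth
processes.\qed
\end{proof}

\section{Stationary Degree Distributions}\label{sec:stat}

In this section every mechanism is regular or explosive. Let $\mathcal R$ be
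the set of regular indices and $\alpha_E$ the total weight of the others. For
$j\in\mathcal R$, put $a_j=\lim f_j(k)/k$ and $L_j=\sup\Delta f_j\ge a_j$.

A positive fraction of the edges may go to nodes of diverging degree, so we add
a coordinate $k=\infty$. Let $\mathcal X$ be the set of nonnegative vectors
$(x_k)_{m\le k\le\infty}$ with sum $m$ and $1\ge x_m\ge x_{m+1}\ge\cdots$ over
finite $k$. For $j\in\mathcal R$, set $\Delta f_j(\infty)=a_j$ and
\begin{gather*}
S_j(x)=f_j(m)+\sum_{k\le\infty}\Delta f_j(k)x_k,\\
q^j_k(x)=\frac{f_j(k)(x_{k-1}-x_k)}{S_j(x)},\qquad
q^j_\infty(x)=\frac{a_jx_\infty}{S_j(x)}.
\end{gather*}
Summation by parts shows that $q^j(x)$ is a probability vector.

\begin{definition}
An \emph{orbit} is a map $x:\real\to\mathcal X$ with Lipschitz coordinates
such that, almost everywhere,
\begin{equation}\label{eq:orbit}
\dot x_k=-x_k+m\sum_{j\in\mathcal R}\alpha_jq_k^j(x)
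+m\alpha_E\mathbf 1_{\{k=\infty\}}.
\end{equation}
\end{definition}

The equation for $k=\infty$ follows by summing the others.

\begin{lemma}\label{lem:limit}
Take a sequence of realizations of the process and times $t_n\to\infty$.
Suppose that $R_k(t_ne^{-T})$, evaluated in the $n$-th realization, tends to
$0$ for all integers $k\ge m$ and $T\ge0$. Then there are a subsequence and an
orbit $x$ such that $U_{t_ne^\tau}(k)\to x_k(\tau)$ and
$S_j(t_ne^\tau)\to S_j(x(\tau))$ for all $\tau$, all finite $k$ and all
$j\in\mathcal R$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, along a subsequence each $U_{t_ne^\tau}(k)$
converges locally uniformly to a Lipschitz function $x_k$. We may also assume
that the bounded functions $m\alpha_j/S_j(t_ne^\tau)$ have weak-$*$ limits
$c_j$. Then $x$ solves~\eqref{eq:lin} with $\Lambda_k=\sum_jc_jf_j(k)$. Fatou's
lemma gives $\sum_{k<\infty}x_k\le m$, and we let $x_\infty$ be the deficit.

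Let $f_j$ be explosive and suppose that $h=\int_\sigma^\tau c_j>0$. With
independent $\mathrm{Exp}(1)$ variables $E_i$, Lemma~\ref{lem:lin} gives
\[
\inf_{k<\infty}x_k(\tau)\ge
e^{\sigma-\tau}\,\Prob\Big(\sum_{i\ge m}E_i/f_j(i)\le h\Big)>0.
\]
This contradicts summability, so $c_j=0$ almost everywhere.

Let $f_j$ be regular, and write $f_j(k)=a_jk+g(k)$ with $g(k)=o(k)$. The mean
degree tends to $2m$, so $g$ is uniformly integrable. Thus $S_j(t_ne^\tau)$
tends to $2ma_j+\sum_kg(k)(x_{k-1}-x_k)$, which equals $S_j(x(\tau))$. Hence
$c_j=m\alpha_j/S_j(x)$, and~\eqref{eq:orbit} holds.\qed
\end{proof}

\begin{lemma}\label{lem:contr}
For two orbits $x$ and $x'$, the distance $V=\frac12\|x-x'\|_1$ satisfies
\[
\dot V\le\Big(\sum_{j\in\mathcal R}\alpha_j\frac{mL_j}{S_j(x)}-1\Big)V
\qquad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
Put $D=x-x'$ and $A=\{k\le\infty:D_k>0\}$. Since $x$ and $x'$ have the same
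sum, $V=\sum D_k^+=\sum D_k^-$. Since $\sum|\dot D_k|\le4m$, we may
differentiate term by term:
\[
\dot V=-V+m\sum_{j\in\mathcal R}\alpha_j
\sum_{k\in A}\big(q^j_k(x)-q^j_k(x')\big).
\]
Fix $j$ and drop it from the notation. Put
$W^\pm=\sum_{k\le\infty}\Delta f(k)D_k^\pm$. Then $W^\pm\le LV$ and
$S(x)-S(x')=W^+-W^-$. For finite $k$ we have
$\mathbf 1_A(k)(D_{k-1}-D_k)\le D_{k-1}^+-D_k^+$, with $D_{m-1}=0$. Summation
by parts therefore gives
\[
S(x)\sum_{k\in A}q_k(x)-S(x')\sum_{k\in A}q_k(x')\le W^+.
\]
With $\theta=\sum_{k\in A}q_k(x')\in[0,1]$, it follows that
\[
S(x)\sum_{k\in A}\big(q_k(x)-q_k(x')\big)\le W^+-\theta(W^+-W^-)\le LV,
\]
as required.\qed
\end{proof}

\begin{theorem}\label{thm:stat}
Suppose that every mechanism is at most linear or explosive. There is a unique
$x^*\in\mathcal X$ such that, for all finite $k$,
\begin{equation}\label{eq:fix}
x_k^*=\prod_{i=m}^k\frac{\lambda_i}{1+\lambda_i},\qquad
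\lambda_i=\sum_{j\in\mathcal R}\frac{m\alpha_jf_j(i)}{S_j(x^*)}.
\end{equation}
For every seed, almost surely, $P_t(k)\to x^*_{k-1}/(1+\lambda_k)$ for all
$k\ge m$.
\end{theorem}

\begin{proof}
We claim that there is $\kappa<1$ such that $mL_j/S_j(x)\le\kappa$ on every
orbit and for every $j\in\mathcal R$. If $f_j$ is affine, this holds because
$S_j(x)=f_j(m)+mL_j$. Suppose that $f_j$ has order $1$. Then
$\Delta f_j(k)\le f_j(k)/k$, so $mL_j\le f_j(m)$ and $S_j(x)\le2f_j(m)$. The
rate at degree $m$ is thus at least $m\alpha_j/2$. By Lemma~\ref{lem:lin},
$x_m\ge\rho$ for a constant $\rho>0$.
\begin{description}
\item[Case 1.] If $\Delta f_j(m)>0$, then
$S_j(x)\ge f_j(m)+\rho\Delta f_j(m)>mL_j$.
\item[Case 2.] If $\Delta f_j(m)=0$, then
$L_j\le f_j(m+1)/(m+1)\le S_j(x)/(m+1)$.
\end{description}
This proves the claim.

By Lemma~\ref{lem:contr}, any two orbits satisfy
$V(\tau)\le me^{-(1-\kappa)(\tau-\sigma)}$ for all $\sigma<\tau$, so they
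coincide. An orbit exists by Lemmata~\ref{lem:sa} and~\ref{lem:limit}. It
equals all its time shifts, so it is constant. Constant orbits are exactly the
solutions of~\eqref{eq:fix}. The same two lemmata show that, almost surely,
every sequence $t_n\to\infty$ has a subsequence along which
$U_{t_n}(k)\to x_k^*$ for all $k$.\qed
\end{proof}

\begin{corollary}
Every mixture of powers $k^{\gamma_j}$, $\gamma_j\ge0$, has a deterministic
limiting degree distribution. If the exponent $1$ has weight $\alpha>0$, the
limit is asymptotic to $Ck^{-1-2/\alpha}$ for some $C>0$.
\end{corollary}

\begin{proof}
Each power is at most linear or explosive. In the second statement,
$\lambda_k=\alpha k/2+O(k^{\gamma})$ for some $\gamma<1$. Substitute this
in~\eqref{eq:fix}.\qed
\end{proof}

\section{Oscillating Degree Distributions}\label{sec:osc}

This section shows that order $1$ in Theorem~\ref{thm:stat} cannot be replaced
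by any larger order. The mechanism constructed below helps nodes of small
degree to grow, but a large part of its normalizing sum comes from hubs. When
hubs are plentiful, small nodes receive less help. Much later this causes a
shortage of hubs, and the cycle repeats.

\begin{theorem}\label{thm:osc}
Let $\gamma>1$ and $\alpha\in(0,1)$. There is a bounded mechanism $f$ of order
$\gamma$ with the following property. In the mixture that gives weight $\alpha$
to $f$ and weight $1-\alpha$ to $k\mapsto k$, for every seed, $P_t(m)$ almost
surely does not converge.
\end{theorem}

\begin{proof}
\textbf{Step 1: the mechanism.} Put $b=(1-\alpha)/2$ and $c=\alpha/4$. For
integers $m<A<B$ and a real $H\ge B$, define
\begin{gather*}
f(k)=\min\big\{H,\ \max\{\min\{k,A\},\ k^\gamma B^{1-\gamma}\}\big\},\\
\lambda_k=bk+cf(k),\qquad x^*_k=\prod_{i=m}^k\frac{\lambda_i}{1+\lambda_i}.
\end{gather*}
Let $K$ be the least degree with $f(K)=H$, and put
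$S(x)=m+\sum_{k<K}\Delta f(k)x_k$. For $k\le B$ we have $f(k)\le k$, hence
$\lambda_k\le k/2$ and
\begin{equation}\label{eq:tail}
x_k^*\le\frac{m(m+1)}{(k+1)(k+2)}.
\end{equation}
The right side sums to $m$ over $k\ge m$. If $H=B$, these bounds hold for all
$k$, and so $S(x^*)\le2m$. As $H\to\infty$, the sum $\sum_{i<K}1/\lambda_i$
stays bounded, so $S(x^*)\ge Hx^*_{K-1}\to\infty$. By continuity we can choose
$H>B$ with $S(x^*)=4m$. Then $c=m\alpha/S(x^*)$, so $x^*$ is a zero of the
vector field
\[
h_k(x)=-x_k+\Big(bk+\frac{m\alpha f(k)}{S(x)}\Big)(x_{k-1}-x_k),
\qquad m\le k<K.
\]

\smallskip\noindent\textbf{Step 2: instability.} Put
\[
\nu_k=\frac{\Delta f(k)x_k^*}{4m},\qquad
g_i=\frac{cf(i)}{\lambda_i(1+\lambda_i)},\qquad
\Pi_{i,k}(s)=\prod_{l=i}^k\Big(1+\frac{s}{1+\lambda_l}\Big)^{-1}.
\]
In the coordinates $x_k=x_k^*(1+y_k)$, the linearization of $h$ at $x^*$ is
\[
\dot y_k=(1+\lambda_k)\Big(y_{k-1}-y_k-g_k\sum_l\nu_ly_l\Big),
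\qquad y_{m-1}=0.
\]
A number $s$ with $\operatorname{Re}s>0$ is therefore an eigenvalue, with
eigenvector $y_k=\sum_{i\le k}g_i\Pi_{i,k}(s)$, provided that
\[
M(s):=\sum_{k<K}\nu_k\sum_{i\le k}g_i\Pi_{i,k}(s)=-1.
\]
Fix $A$, let $B\to\infty$, and put $R=\log B$. Constants denoted by $C$ depend
only on $m$, $\alpha$ and $\gamma$.

The $\nu_k$ sum to $3/4$, and $\sum_{k<A}\nu_k\le1/4$ by~\eqref{eq:tail}. For
$k<B$ we have $\nu_k\le Ck^{-2}$, and each fixed $\nu_k$ with $k\ge A$ vanishes
for large $B$. Hence
\[
\sum_{A\le k<B}\nu_k=o(1),\qquad \nu:=\sum_{k\ge B}\nu_k\ge\tfrac12-o(1).
\]
Next, $1/(Ci)\le g_i\le C/i$ for $i\le A$. Also
$g_i\le C(Ai^{-2}+i^{\gamma-2}B^{1-\gamma})$ for $i<B$, and
$g_i\le1/\lambda_i\le Ci^{-\gamma}B^{\gamma-1}$ for $B\le i<K$. Thus
$\sum_{i<K}g_i$ is bounded in $B$, and
\[
\sum_{i\le R}g_i\ge\frac{\log(A/m)}{C},\qquad
\sum_{R<i<B/R}g_i=o(1),\qquad \sum_{B/R\le i<K}g_i\le C+o(1).
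\]
Finally, $T=\sum_{l<K}1/(1+\lambda_l)$ is at least $\log B-C$. The terms with
$l\le R$ or $l\ge B/R$ contribute only $O(\log R)=o(T)$.

For $\operatorname{Re}z>0$ we have $|\Pi_{i,k}(z/T)|\le1$. Locally uniformly in
$z$, this product tends to $e^{-z}$ uniformly over $i\le R$ and $k\ge B$. It
tends to $1$ uniformly over the pairs with $i\ge B/R$ or $k<A$. Consequently,
\[
M(z/T)=a+a'e^{-z}+o(1),
\]
where $a'=\nu\sum_{i\le R}g_i$ and
\[
0\le a=\sum_{k<A}\nu_k\sum_{i\le k}g_i
+\sum_{k\ge B}\nu_k\sum_{B/R\le i\le k}g_i\le C+o(1).
\]
Choose $A$ so large that $a'\ge a+2$ for all large $B$. Pass to a subsequence
along which $a$ and $a'$ converge. The limit of $1+M(z/T)$ vanishes at
$z=\log(a'/(1+a))+\mathrm i\pi$, which has positive real part. By Hurwitz's
theorem we can fix $B$ so that $Dh(x^*)$ has an eigenvalue with positive real
part.

\smallskip\noindent\textbf{Step 3: nonconvergence.} Let
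$X_t=(U_t(k))_{m\le k<K}$. Suppose that $P_t(m)$ converges. Every orbit
obtained from Lemma~\ref{lem:limit} then has constant $x_m<1$. Its rate at
degree $m$ is constant, and hence so is $c'=m\alpha/S(x)$. By
Lemma~\ref{lem:lin}, $x$ is the product solution $x(c')$ with rates
$bk+c'f(k)$. The function $c'S(x(c'))$ is strictly increasing, so $c'=c$. Thus,
up to a null event, convergence of $P_t(m)$ implies $X_t\to x^*$.

We use the following case of~\cite[Theorem 2.2.4]{RT}, which extends a theorem
of Pemantle~\cite{Pem}. Let
$X_{t+1}-X_t=(h(X_t)+\xi_{t+1}+r_{t+1})/(t+1)$, with bounded martingale
differences $\xi$ and an adapted remainder satisfying $\sum|r_t|^2<\infty$. Let
$h$ be $C^2$ near a zero $x^*$ at which $Dh$ has an eigenvalue with positive
real part. If the conditional covariance of $\xi_{t+1}$ has a positive definite
limit on $\{X_t\to x^*\}$, then that event has probability zero.

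Equation~\eqref{eq:sa} has this form with $r_t=O(1/t)$. Up to $O(1/t)$, the
covariance is that of the multinomial counts of the $m$ target degrees in the
cells $m,\dots,K-1$. On $\{X_t\to x^*\}$, the cell probabilities tend to
$x_k^*/m>0$. The remaining probability has limit at least
$\alpha Hx_{K-1}^*/(4m)>0$. The limiting covariance is therefore positive
definite.\qed
\end{proof}

\section{Prescribing the Dynamics}\label{sec:univ}

In Section~\ref{sec:osc}, a long range of degrees with linear rate acted as a
delay line. A mechanism can read the number of nodes at one place on this line
through its normalizing sum, and alter the rate at another place. We first
describe the resulting device abstractly. We then show that mixtures realize it
and that it can approximate any continuous function. Exponentials of vectors
are taken coordinatewise.

\begin{definition}
A \emph{gate} is an affine function with nonnegative coefficients and positive
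constant term. A \emph{circuit} consists of positions $0<b_1<\dots<b_q=y_0$, a
width $h>0$, gates $\ell_1,\dots,\ell_J$ in $q+1$ variables with $J\ge1$, and a
gate $\ell_0(a)=\beta_0+\beta a$ with $\beta>0$. Put $y_j=y_0+2jh$ and
$I_j=[y_j-h,y_j]$. For bounded measurable signals
$c_0,\dots,c_J:\real\to[0,\infty)$, let
\begin{equation}\label{eq:Y}
Y(y,\sigma)=\int_0^y\Big(c_0(\sigma-s)
+\frac1h\sum_{j=1}^J\mathbf 1_{I_j}(y-s)\,c_j(\sigma-s)\Big)ds
\end{equation}
and $Z(\sigma)=(Y(b_i,\sigma))_{i\le q}$. The signals form an
\emph{$\eta$-run} if, for all $\sigma\ge0$ and $1\le j\le J$,
\[
\Big|c_0(\sigma)-\frac1{\ell_0(e^{Y(y_J,\sigma)})}\Big|\le\eta,\qquad
\Big|c_j(\sigma)-\frac1{\ell_j(e^{Z(\sigma)},e^{Y(y_{j-1},\sigma)})}\Big|
\le\eta.
\]
\end{definition}

\begin{lemma}\label{lem:real}
Fix $\gamma>1$, a circuit, and $C_0,\eta>0$. There are a mixture of bounded
mechanisms of order $\gamma$, a number $N>0$, degrees $d_j$ and constants
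$A_j>0$ with the following property. Take any seed, any measurable pasts
$c_j:(-\infty,0)\to[0,C_0]$, and any sufficiently large $t_0$. With positive
probability, the pasts extend to an $\eta$-run such that
\[
\big|\log(A_jU_t(d_j))-Y\big(y_j,N^{-1}\log(t/t_0)\big)\big|\le\eta
\qquad(t\ge t_0,\ 0\le j\le J).
\]
\end{lemma}

\begin{proof}
Asymptotic estimates refer to $N\to\infty$. They are uniform in time, in the
degree, and in the pasts.

\smallskip\noindent\textbf{Step 1: a reference rate.} Fix
$v\in(1/\gamma,1)$ and put
\[
X=y_J,\qquad k_y=e^{vNy},\qquad
\pos(k)=\min\Big\{\frac{\log k}{vN},X\Big\},\qquad
\chi=N^{-(1+v\gamma)/2}.
\]
Note that $N^{-v\gamma}=o(\chi)$ and $\chi=o(1/N)$. For $H\ge vk_X$, define
\begin{gather*}
\mu(k)=\min\big\{(k/N^v)^\gamma,\ v\max\{k,k^\gamma k_X^{1-\gamma}\},\ H\big\},\\
\lambda_k=m+\mu(k),\qquad u_k=\prod_{i=m}^k\frac{\lambda_i}{1+\lambda_i}.
\end{gather*}
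Let $K$ be the least degree with $\mu(K)=H$. The function $\mu$ equals
$(k/N^v)^\gamma$ up to $B=(vN^{v\gamma})^{1/(\gamma-1)}$. It equals $vk$ from
$B$ to $k_X$, and $vk^\gamma k_X^{1-\gamma}$ for $k_X<k<K$. The first and third
ranges contribute $O(N^v)$ and $O(1)$ to $\sum1/\lambda_i$. Hence, for $k<K$ and
uniformly in $H$,
\begin{equation}\label{eq:clock}
\sum_{i=m}^k\frac1{1+\lambda_i}=N\pos(k)+o(N),\qquad u_k=e^{-N\pos(k)+o(N)}.
\end{equation}
The number $u_{\lfloor k_X\rfloor}$ does not depend on $H$. Set
$H=\chi/u_{\lfloor k_X\rfloor}=e^{NX+o(N)}$, which is much larger than $k_X$.

All functions used below are constant from $K$ on. For such a function, write
$\ip fx=f(m)+\sum_{k<K}\Delta f(k)x_k$, so that $S_j(t)=\ip{f_j}{U_t}$.

The terms of $\ip\mu u$ with $k\ge\lfloor k_X\rfloor$ have a sum of exact order
$\chi$, because $u_k$ is of the order of $u_{\lfloor k_X\rfloor}$ there. The
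terms with $k\le N^v$, together with $\mu(m)$, contribute $O(N^{-v\gamma})$,
because $\lambda_k\le m+1$ there and $u_k$ decays geometrically. In the
remaining range, $\Delta\mu=O(1)$ and
$u_k=O(e^{-cN^v}\min\{1,(B/k)^{1/v}\})$ for some $c>0$. Thus $\ip\mu u$ is of
exact order $\chi$, and all but a fraction $o(1)$ of it comes from
$k\ge\lfloor k_X\rfloor$.

\smallskip\noindent\textbf{Step 2: reading and writing.} Put
$\psi_X=\mu/\ip\mu u$. For fixed $y\in(0,X)$, let $\psi_y$ be the multiple of
$\min\{1,(k/k_y)^\gamma\}$ with $\ip{\psi_y}u=1$. These functions have the
following property.
\begin{quote}
(R) $\ip{\psi_y}x$ is a weighted mean of $1$ and the ratios $x_k/u_k$. For each
fixed $\varepsilon>0$, the ratios with $|\pos(k)-y|\le\varepsilon$ carry weight
$1-o(1)$.
\end{quote}
For $y=X$ this is Step~1. For $y<X$, the total weight before normalization is
at least $u_{\lceil k_y\rceil}=e^{-Ny+o(N)}$, and no weight lies beyond $k_y$.
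By~\eqref{eq:clock}, for $\varepsilon<y$ the constant term and the degrees
below $k_{y-\varepsilon}$ carry at most
\[
e^{o(N)}k_y^{-\gamma}\sum_{k\le k_{y-\varepsilon}}k^{\gamma-1-1/v}
=e^{-Ny-(v\gamma-1)N\varepsilon+o(N)}.
\]
This proves (R). Since $\min\{1,(k/k_y)^\gamma\}\le\mu(k)/(vk_y)$, we also have
\begin{equation}\label{eq:psi}
\psi_y(k)\le e^{(1-v)Ny+o(N)}\lambda_k\qquad(y<X).
\end{equation}

For $1\le j\le J$, put
$\varphi_j(k)=v\min\{k^\gamma k_{y_j-h}^{1-\gamma},\,k,\,k_{y_j}\}$. For large
$N$, $\varphi_j\le\mu$. The ratio $\varphi_j(k)/\lambda_k$ equals
$\mathbf 1_{I_j}(\pos(k))+o(1)$ when $\pos(k)$ is bounded away from the
endpoints of $I_j$. Likewise, $\mu(k)/\lambda_k=1+o(1)$ when $\pos(k)$ is
bounded away from $0$. Since $1<1/v<\gamma$, the sum
$\sum_k\varphi_j(k)k^{-1-1/v}$ is $O(k_{y_j-h}^{1-1/v})$. Hence
\begin{equation}\label{eq:phi}
\ip{\varphi_j}u\le e^{-(1-v)N(y_j-h)+o(N)}.
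\end{equation}

\smallskip\noindent\textbf{Step 3: the mixture.} For $1\le j\le J$, define
\begin{align*}
&\alpha_0=\frac{\ip\mu u}{m\beta N},&&f_0=\ell_0(\psi_X),\\
&\alpha_j=e^{-(1-v)N(y_j-3h/2)},&&
f_j=\ell_j(\psi_{b_1},\dots,\psi_{b_q},\psi_{y_{j-1}})
+\frac{\varphi_j}{m\alpha_jNh}.
\end{align*}
Give the remaining weight, which is $1-O(\chi)$, to the mechanism $\lambda$.
All these mechanisms are bounded and have order $\gamma$. The position
$y_j-3h/2$ lies strictly between the positions read by $f_j$ and the interval
$I_j$. So~\eqref{eq:psi} and~\eqref{eq:phi} give
\begin{equation}\label{eq:sep}
\begin{gathered}
m\alpha_0f_0=\frac\mu N+O(\chi)\lambda,\qquad
m\alpha_jf_j=\frac{\varphi_j}{Nh}+O(\chi)\lambda,\\
\frac{\ip{\varphi_j}u}{\alpha_j}=o(1),\qquad
\sum_{i=0}^J\alpha_i\ip{f_i}u=O(\chi).
\end{gathered}
\end{equation}

For $\sigma\ge0$, let $c_j(\sigma)=1/S_j(t_0e^{N\sigma})$. These signals are
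bounded independently of $N$, because gates have positive constant terms. For
$\tau\ge0$, let $\Lambda_k(\tau)=\Lambda_{t_0e^\tau}(k)$ be the true rates. For
$\tau<0$, use the prescribed pasts to define
\[
\Lambda_k(\tau)=\big(1-\sqrt{\chi/N}\big)\lambda_k
+\sum_{j=0}^Jm\alpha_jc_j(\tau/N)f_j(k).
\]
Let $x$ be the solution given by Lemma~\ref{lem:lin}. The vector $x(0)$ is
deterministic and does not depend on $t_0$. The normalizing sum of the
mechanism $\lambda$ is $m+\ip\mu{U_t}\ge m$, so
$\Lambda_k\le(1+O(1/N))\lambda_k$ at all times. Lemma~\ref{lem:lin}
and~\eqref{eq:clock} then give $x_k=O(u_k)$ for $k<K$.

\smallskip\noindent\textbf{Step 4: an event of positive probability.} We claim
that, for each large $N$ and all large $t_0$, with positive probability
\begin{equation}\label{eq:good}
|U_{t_0e^\tau}(k)-x_k(\tau)|\le u_k/N\qquad(\tau\ge0,\ k<K).
\end{equation}
For $\tau<0$, by~\eqref{eq:sep},
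\[
\sum_{k<K}\Lambda_k(x_{k-1}-x_k)\le\ip\Lambda x
\le m\big(1-\sqrt{\chi/N}\big)+O(\chi).
\]
Since $\chi=o(\sqrt{\chi/N})$, summing~\eqref{eq:lin} shows that
$\sum_{k<K}x_k(0)<m$. Also $x_m(0)<1$.

Assign target degrees in $\{m,\dots,K\}$ to the nodes added up to time $t_0$.
Make them nonincreasing in the order of arrival, with
$\lfloor t_0x_k(0)\rfloor$ of them above $k$. A positive fraction of the
youngest nodes need to receive no edge. The mean demand of any final segment of
nodes is bounded by a constant smaller than $m$. For large $t_0$, the last $s$
nodes therefore need at most $m(s-1)$ edges, for every $s$. By Hall's theorem,
all demands can be met by edges from later nodes. Send the spare edges to a
seed node. This history has positive probability and gives
$U_{t_0}(k)=x_k(0)+O(1/t_0)$.

After $t_0$, the functions $U$ and $x$ satisfy the same triangular
system~\eqref{eq:lin}, up to the errors $R_k(t_0)$. Its diagonal entries are at
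most $-1$. By induction on $k$, their distance is at all times at most
$C_N(1/t_0+\max_{k<K}R_k(t_0))$, with $C_N$ independent of $t_0$. The claim
follows from Lemma~\ref{lem:sa}.

\smallskip\noindent\textbf{Step 5: solving the rate equation.}
Assume~\eqref{eq:good}. Then $U_t(k)=O(u_k)$ and $\ip\mu{U_t}=O(\chi)$ for
$t\ge t_0$. By~\eqref{eq:sep}, $\Lambda_k=(1+w_k)\lambda_k$, where for all real
$\sigma$
\begin{equation}\label{eq:w}
Nw_k(N\sigma)=c_0(\sigma)\frac{\mu(k)}{\lambda_k}
+\frac1h\sum_{j=1}^Jc_j(\sigma)\frac{\varphi_j(k)}{\lambda_k}+o(1).
\end{equation}
The ratios $\rho_k=x_k/u_k$, with $\rho_{m-1}=1$, satisfy
\[
\dot\rho_k=(1+w_k)(1+\lambda_k)(\rho_{k-1}-\rho_k)+w_k\rho_k.
\]
Repeated variation of constants gives the Feynman--Kac formula
\begin{equation}\label{eq:FK}
\rho_k(\tau)=\E\exp\int_0^{\mathcal T}w_{D(s)}(\tau-s)\,ds.
\end{equation}
Here $w$ is held fixed. The auxiliary process $D$ starts at $k$, jumps from $i$
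to $i-1$ at rate $(1+w_i(\tau-s))(1+\lambda_i)$, and reaches $m-1$ at time
$\mathcal T$.

Its holding times are $(1+O(1/N))E_i/(1+\lambda_i)$, with independent
$\mathrm{Exp}(1)$ variables $E_i$. The variables $E_i/(1+\lambda_i)$ have total
mean and total variance $O(N)$. By Kolmogorov's inequality
and~\eqref{eq:clock}, in probability,
\[
\mathcal T/N=\pos(k)+o(1),\qquad
\sup_{s<\mathcal T/N}|\pos(D(Ns))-\pos(k)+s|=o(1).
\]
By~\eqref{eq:w} and Step~2, the exponent in~\eqref{eq:FK} at $\tau=N\sigma$ is
$Y(\pos(k),\sigma)+o(1)$ in probability. This uses only that the signals are
bounded. The exponent is $O(\mathcal T/N)$, and for each fixed $C$,
\[
\E e^{C\mathcal T/N}\le\prod_{i<K}\Big(1-\frac{2C}{N(1+\lambda_i)}\Big)^{-1}
=O(1).
\]
Uniform integrability and~\eqref{eq:good} now give
$U_{t_0e^{N\sigma}}(k)/u_k=e^{Y(\pos(k),\sigma)}+o(1)$ for $\sigma\ge0$.

The function $Y$ is bounded and uniformly Lipschitz in $y$. So (R)
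and~\eqref{eq:sep} show that, at time $t_0e^{N\sigma}$,
\[
S_0=\ell_0(e^{Y(y_J,\sigma)})+o(1),\qquad
S_j=\ell_j(e^{Z(\sigma)},e^{Y(y_{j-1},\sigma)})+o(1).
\]
Take $N$ large, $d_j=\lfloor k_{y_j}\rfloor$ and $A_j=1/u_{d_j}$.\qed
\end{proof}

When $h$ is small, the $j$-th gate adds about $1/\ell_j$ to $Y$. The next lemma
shows that such additions can approximate any continuous function.

\begin{lemma}\label{lem:static}
Let $g$ and $g'$ be continuous on a compact box $\mathcal Z\subset\real^q$, and
let $\varepsilon>0$. There are gates $\ell_1,\dots,\ell_J$ such that the
recursion
\begin{equation}\label{eq:rec}
g_0=g,\qquad g_j(z)=g_{j-1}(z)+1/\ell_j(e^z,e^{g_{j-1}(z)})
\end{equation}
ends with $\|g_J-g'-C\|_\infty\le\varepsilon$ for some constant $C$.
\end{lemma}

\begin{proof}
Say that $g$ \emph{leads to} $g'$ if this holds for every $\varepsilon$. An
additive constant in $g$ can be compensated by rescaling the last coefficient
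of each gate. Each step is continuous in the uniform norm. The relation is
therefore transitive, and closed under uniform limits in $g'$. By taking limits
we may also use nonzero gates with constant term $0$.

Thus $g$ leads to $g+e^{-g}-1$. The map $a\mapsto a+e^{-a}-1$ sends $\real$
into $[0,\infty)$. On that half-line it is increasing and its iterates decrease
to $0$. Hence every $g$ leads to $0$.

Let $\mathcal A$ be the cone generated by the functions $1/(1+w\cdot e^z)$ with
$w\in[0,\infty)^q$. Every $g$ leads to $g+A$ for $A\in\mathcal A$. So $0$ leads
to $\delta A$, and then to
$\delta A+\delta^{-1}e^{-\delta A}=\delta^{-1}-A+O(\delta)$. Letting
$\delta\to0$, we see that $0$ leads to $-A$, and hence to every element of
$\mathcal A-\mathcal A$. Differentiating in $w$ at $0$ shows that the closure of
this vector space contains all monomials in $e^{z_1},\dots,e^{z_q}$. It is
dense by the Stone--Weierstrass theorem.\qed
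\end{proof}

\begin{theorem}\label{thm:univ}
Let $\gamma>1$, $\varepsilon>0$ and $Q=[1,2]^n$. Let $F:\real^n\to\real^n$ be
Lipschitz, with $F_a>0$ on the face $z_a=1$ of $Q$ and $F_a<0$ on the face
$z_a=2$, for each $a$. There are a mixture of bounded mechanisms of order
$\gamma$, degrees $k_1,\dots,k_n$ and constants $C_1,\dots,C_n,T>0$ with the
following property. For every seed, every $z^0\in Q$ and every sufficiently
large $t_0$, with positive probability there is a piecewise linear curve
$\varrho:[0,\infty)\to Q$ such that $\varrho(0)=z^0$,
$|\dot\varrho-F(\varrho)|\le\varepsilon$ almost everywhere, and
\[
\big|C_aU_t(k_a)-\varrho_a\big(T^{-1}\log(t/t_0)\big)\big|\le\varepsilon
\qquad(t\ge t_0,\ 1\le a\le n).
\]
\end{theorem}

\begin{proof}
A circuit feeds back only one signal, $c_0$. We encode the $n$ coordinates as
the amplitudes of $n$ frequencies in this signal, using the classical
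techniques of pole placement and averaging.

\smallskip\noindent\textbf{Step 1: a feedback law.} Let $\bar c\ge4$ be a
constant to be chosen. For $1\le l\le2n$, put
\[
\omega_l(\sigma)=\int_0^\infty le^{-ls}\big(c_0(\sigma-s)-\bar c\big)\,ds,
\qquad\text{so that}\qquad\dot\omega_l=l(c_0-\bar c-\omega_l).
\]
Define real numbers $\kappa_l\ne0$ by the partial fraction expansion
\[
\frac{\prod_{a=1}^n(s^2+a^2)}{\prod_{l=1}^{2n}(s+l)}
=1-\sum_{l=1}^{2n}\frac{l\kappa_l}{s+l},
\]
and put $\zeta_a=\sum_l\kappa_l\omega_l/(l+\mathrm ia)$. Cauchy matrices are
invertible, so $\omega\mapsto\zeta$ is a real linear isomorphism from
$\real^{2n}$ to $\mathbb C^n$. The expansion vanishes at $s=\mathrm ia$, which
gives
\begin{equation}\label{eq:zeta}
\dot\zeta_a=\mathrm ia\zeta_a+W,\qquad W=c_0-\bar c-\sum_l\kappa_l\omega_l.
\end{equation}
Write $\zeta_a=r_ae^{\mathrm i\theta_a}$. For $0<\delta\le1$, on the set where
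all $r_a\in[1/2,3]$, define
\[
\Phi(\omega)=\bar c+\sum_l\kappa_l\omega_l+2\delta\sum_aF_a(r)\cos\theta_a.
\]
For $\sigma<0$, prescribe
$c_0(\sigma)=\bar c+\sum_{i=1}^{2n}\beta_ie^{i\sigma}$. Then
$\omega_l(0)=\sum_i\beta_il/(l+i)$. By another Cauchy matrix, we can choose the
$\beta_i$ so that $\zeta(0)=z^0$. They are bounded over $z^0\in Q$ and do not
depend on $\bar c$. Now fix $\bar c$ so large that these pasts and $\Phi$ take
values in $[\bar c/2,3\bar c/2]$. Extend $\Phi$ to $\real^{2n}$ with values in
this interval and a Lipschitz constant independent of $\delta$.

Suppose that
\begin{equation}\label{eq:fb}
|c_0(\sigma)-\Phi(\omega(\sigma))|\le\delta^2\qquad(\sigma\ge0).
\end{equation}
By~\eqref{eq:zeta}, $\dot r_a=W\cos\theta_a$ and
$\dot\theta_a=a-Wr_a^{-1}\sin\theta_a$. Let $p\ge0$ be an integer with
$r(2\pi p)\in Q$. During the next period, $r$ moves by $O(\delta)$ and
$\dot\theta_a=a+O(\delta)$. The integral of $2\cos\theta_a\cos\theta_b$ over
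that period is thus $2\pi\mathbf 1_{\{a=b\}}+O(\delta)$, and
\[
r(2\pi(p+1))=r(2\pi p)+2\pi\delta F(r(2\pi p))+O(\delta^2).
\]
Since $F$ points strictly into $Q$, for small $\delta$ the new point also lies
in $Q$. Let $\varrho$ interpolate linearly between the values
$\varrho(2\pi\delta p)=r(2\pi p)$. Then
\begin{equation}\label{eq:euler}
\dot\varrho=F(\varrho)+O(\delta),\qquad
r(\sigma)=\varrho(\delta\sigma)+O(\delta).
\end{equation}

\smallskip\noindent\textbf{Step 2: the circuit.} Fix a small $\delta$.
By~\eqref{eq:Y}, $Z_i(\sigma)=\int_0^{b_i}c_0(\sigma-s)\,ds$. Approximate the
kernels $le^{-ls}$ in $L^1$ by step functions. This gives positions
$b_1,\dots,b_q$ and an affine map $\hat\omega$ such that
$|\hat\omega(Z(\sigma))-\omega(\sigma)|\le\delta^3$ whenever $c_0\le2\bar c$
before time $\sigma$. Up to such a time, $Z$ takes values in
$\mathcal Z=[0,2\bar cb_q]^q$ and its coordinates are $2\bar c$-Lipschitz.

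Apply Lemma~\ref{lem:static} successively $n+1$ times, starting from
$g_0(z)=z_q$. We obtain gates $\ell_1,\dots,\ell_J$, smooth functions $g_j$ as
in~\eqref{eq:rec}, and indices $j_1,\dots,j_n$. Up to additive constants and
errors of at most $\delta^3$,
\[
g_{j_a}=\log\max\{r_a\circ\hat\omega,\,1/2\},\qquad
g_J=-\log\Phi\circ\hat\omega.
\]
Choose $\ell_0$, with a small constant term, so that
$1/\ell_0(e^{g_J})=\Phi\circ\hat\omega+O(\delta^3)$. For $j\ge1$ and
$\sigma<0$, prescribe $c_j(\sigma)=(g_j-g_{j-1})(Z(\sigma))$. None of these
choices depends on the width $h$, and the pasts are bounded uniformly in $z^0$.

\smallskip\noindent\textbf{Step 3: closing the loop.} Take an $\eta$-run with
these pasts, and let $\sigma_1=\inf\{\sigma\ge0:c_0(\sigma)>2\bar c\}$. We show
by induction on $j$ that
\begin{equation}\label{eq:track}
Y(y_j,\sigma)=g_j(Z(\sigma))+O(h+\eta)\qquad(\sigma\le\sigma_1),
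\end{equation}
with constants independent of $h$ and $\eta$. For $j=0$ this is an identity.
Suppose that it holds below $j$. For $1\le i\le j$ and $\sigma\le\sigma_1$, the
definition of a run and the choice of the pasts give
$c_i(\sigma)=(g_i-g_{i-1})(Z(\sigma))+O(h+\eta)$. By~\eqref{eq:Y},
$Y(y_j,\sigma)$ is $Z_q(\sigma)+O(h)$ plus, for each such $i$, an average of
$c_i$ over a subinterval of $[\sigma-2Jh,\sigma]$. Since $g_i\circ Z$ is
Lipschitz, the sum telescopes to~\eqref{eq:track}.

Choose $h$ and $\eta\le\delta^3$ so that the errors in~\eqref{eq:track} are at
most $\delta^3$. Then $1/\ell_0(e^{Y(y_J,\sigma)})$ is within $\delta^2/2$ of
$\Phi(\omega(\sigma))\le3\bar c/2$ for $0\le\sigma\le\sigma_1$. If $\sigma_1$
were finite, continuity of $Y$ would keep $c_0$ below $2\bar c$ slightly beyond
$\sigma_1$. Hence $\sigma_1=\infty$, and~\eqref{eq:fb} holds.

Finally, realize this circuit by Lemma~\ref{lem:real}. Put $k_a=d_{j_a}$ and
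$T=N/\delta$. By~\eqref{eq:track}, there are constants $C_a>0$ with
$C_aU_t(k_a)=r_a(N^{-1}\log(t/t_0))+O(\delta^3)$ on the event of that lemma.
Together with~\eqref{eq:euler}, this proves the theorem for small
$\delta$.\qed
\end{proof}

The mixtures in Theorem~\ref{thm:univ} are engineered, and nodes of degree above
$k_a$ form a very small, though fixed, fraction of the network. The theorem
also shows that the long-run behavior can be random.

\begin{corollary}
For every $\gamma>1$ and $p\ge2$ there are a mixture of bounded mechanisms of
order $\gamma$, a degree $k$, and $p$ disjoint closed intervals, each of which
with positive probability contains $U_t(k)$ for all large $t$.
\end{corollary}

\begin{proof}
Take $n=1$ and a field $F$ that points strictly into each of $p$ disjoint
closed subintervals of $(1,2)$. For small $\varepsilon$, a curve $\varrho$
started in one of them cannot leave it.\qed
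\end{proof}

\section{Maximum Likelihood Analysis}\label{sec:mle}

Suppose that the mechanisms $f_1,\dots,f_r$ are known, with $r\ge2$, and that
the history up to $G_t$ is observed. For an edge $e$ attached to a node of
degree $k$ in $G_s$, put $\pi_e=(f_j(k)/S_j(s))_{j\le r}$. Up to a constant
factor, the likelihood of a weight vector $\beta$ in the simplex is
$\mathcal L_t(\beta)=\prod_e\beta\cdot\pi_e$. The Fisher information per edge
need not converge. We show instead that it is asymptotically determined by an
initial part of the history.

\begin{theorem}\label{thm:mle}
Let $f_1,\dots,f_r$ be regular and linearly independent. Almost surely,
$\mathcal L_t$ has a unique maximizer $\hat\alpha_t$ for all large $t$, and
$|\hat\alpha_t-\alpha|=O(\sqrt{\log\log t/t})$. Moreover,
$2\log(\mathcal L_t(\hat\alpha_t)/\mathcal L_t(\alpha))$ converges in
distribution to a chi-squared variable with $r-1$ degrees of freedom.
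\end{theorem}

\begin{proof}
The vector $\pi_e/(\alpha\cdot\pi_e)$ is bounded and has conditional mean
$(1,\dots,1)$. Its orthogonal projections $z_e$ on the hyperplane
$\{\sum h_j=0\}$ are therefore bounded martingale differences. For $h$ in this
hyperplane,
\[
\log\frac{\mathcal L_t(\alpha+h)}{\mathcal L_t(\alpha)}
=\sum_e\log(1+h\cdot z_e).
\]
Put $M_t=\sum_ez_e$ and $I_t=\sum_ez_ez_e^\top$. By the martingale law of large
numbers, $I_t=\sum_{s<t}\Gamma_s+o(t)$ almost surely, where
\begin{equation}\label{eq:Gamma}
h^\top\Gamma_sh=m\sum_kP_s(k)
\frac{\big(\sum_jh_jf_j(k)/S_j(s)\big)^2}{\sum_j\alpha_jf_j(k)/S_j(s)}.
\end{equation}

\smallskip\noindent\textbf{Step 1: consistency.} The sums $S_j(s)$ stay in a
compact subset of $(0,\infty)$. On every orbit, each rate $\Lambda_k$ thus lies
between fixed positive constants. The proportions $p_k=x_{k-1}-x_k$ satisfy
$\dot p_k=\Lambda_{k-1}p_{k-1}-(1+\Lambda_k)p_k$, with source term $1$ for
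$k=m$. By induction and Lemma~\ref{lem:limit}, $\liminf_sP_s(k)$ is almost
surely at least a positive constant depending on $k$. The $f_j$ are linearly
independent on some finite set of degrees. So there is $c>0$ such that, almost
surely, $I_t\ge ct\,\mathrm{Id}$ on the hyperplane for large $t$.

The log-likelihood is then strictly concave. Since $\log(1+y)\le y-c'y^2$ for
$y>-1$ bounded above, $h=\hat\alpha_t-\alpha$ satisfies
$0\le h\cdot M_t-cc't|h|^2$. Azuma's maximal inequality on dyadic time
intervals gives $|M_t|=O(\sqrt{t\log\log t})$ almost surely, and the stated
rate follows. The vector $I_t^{-1}M_t$ obeys the same bound as $h$. Taylor's
formula, with remainder $O(t|h|^3)$, therefore gives
\begin{equation}\label{eq:wilks}
2\log\frac{\mathcal L_t(\hat\alpha_t)}{\mathcal L_t(\alpha)}
=M_t^\top I_t^{-1}M_t+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 2: the information is determined early.} Fix
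$\delta\in(0,1)$ and put $A_t=t^{-1}\sum_{\delta t\le s<t}\Gamma_s$. Let $A_t'$
be the same quantity for a conditionally independent continuation of
$G_{\delta t}$. We claim that $A_t-A_t'\to0$ in probability. It suffices to
prove almost sure convergence along sequences with $\sum1/t_n<\infty$.

Along such a sequence, Lemma~\ref{lem:sa} shows that both copies almost surely
satisfy the hypothesis of Lemma~\ref{lem:limit}. Their subsequential limits are
two orbits that agree up to time $\log\delta$. By Lemma~\ref{lem:contr} and
Gronwall's inequality, they agree at all times. The fraction
in~\eqref{eq:Gamma} equals $k$ times a continuous function of $(S_j)_j$, plus a
term that is $o(k)$ uniformly in $(S_j)_j$. The argument used for $S_j$ in
Lemma~\ref{lem:limit} thus shows that $\Gamma_{t_ne^\tau}$ converges to a
function of $x(\tau)$. Bounded convergence proves the claim.

It follows that $A_t-\E[A_t\mid G_{\delta t}]\to0$ in $L^2$. By a diagonal
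argument, this remains true for some $\delta=\delta_t\to0$. Put
$B_t=\E[A_t\mid G_{\delta_tt}]$. Then $I_t/t-B_t\to0$ in probability, and the
edges placed before time $\delta_tt$ contribute $o(\sqrt t)$ to $M_t$ in
probability.

With probability tending to one, $B_t\ge(c/2)\mathrm{Id}$. Replace $B_t$ by the
identity otherwise. For the later edges, the martingale differences
$(tB_t)^{-1/2}z_e$ are $O(t^{-1/2})$, and the sum of their conditional
covariances tends to the identity in probability. The martingale central limit
theorem~\cite[Corollary 3.1]{HH} shows that $(tB_t)^{-1/2}M_t$ is
asymptotically standard normal. The result follows from~\eqref{eq:wilks}.\qed
\end{proof}

For example, Theorem~\ref{thm:mle} applies to the mixture of
Theorem~\ref{thm:osc}. There the estimated weights converge almost surely,
while the degree distribution almost surely does not.

\section{Conclusion and Future Work}\label{sec:end}

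Mixtures of nonnegative powers of the degree have a stationary degree
distribution, and so do all mixtures of mechanisms of order $1$. For any larger
order, mixtures of bounded mechanisms can oscillate, have random long-run
behavior, or approximate a prescribed flow. For regular, linearly independent
mechanisms, likelihood inference from the history remains valid in these
regimes. Checking a fit against a stationary degree distribution, as
in~\cite{MFR}, is justified under Theorem~\ref{thm:stat}. Outside it, that
check can reject the true model.

Several questions remain. We do not know whether random attachment mixed with
one arbitrary mechanism always has a limiting degree distribution, or whether
Theorem~\ref{thm:univ} holds with a bounded number of mechanisms. It would also
be useful to treat mechanisms that depend on more than the degree, such as
triadic closure.

\end{document}
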